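\documentclass[journal, onecolumn, draftclsnofoot]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}[2]{\mathbb{E}_{#2}\left[#1\right]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{The Exact Price of Second-Order Tracking \\ in Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order regret bounds for prediction with expert advice scale with the spread of the losses under the learner's own weights. We determine how small such bounds can be when the competitor moves. Consider $M\geq3$ experts, $T$ rounds and competitors of path length at most $P\geq1$, where $T/(P\log M)\to\infty$. In terms of the cumulative variance $V_T$, the leading term of the optimal guarantee is $(2+o(1))\sqrt{((1+P)\log M+P\log(T/P))V_T}$. In terms of the cumulative second moment $Q_T$ about the smallest loss, it is $(2+o(1))\sqrt{((1+P)\log M+\frac12P\log(T/P))Q_T}$. Thus the $\log T$ factor, which can be removed from bounds based on loss ranges, is necessary for the variance and can be exactly halved for the second moment. Both bounds are attained by a scale-free algorithm that does not know $T$. We also show that neither bound can hold for all $P$ at once, and we determine the optimal trade-off among all path lengths up to $T^{o(1)}$, including its leading constant.
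\end{abstract}

\section{Introduction}\label{sec:intro}
In prediction with expert advice, a learner repeatedly distributes a unit of weight among $M$ experts and then pays the weighted average of their losses. When the environment changes, the natural benchmark is a competitor whose own weights move in time. The learner's excess loss over such a competitor is its dynamic regret. The difficulty of a competitor is measured by its path length $P$, the total variation distance that it travels \cite{HW98,HW01,CGLS}.

A regret bound also needs a measure of the difficulty of the losses. One choice is the sum of the squared loss ranges, which counts every expert, however poor. Second-order bounds count each expert only in proportion to the weight that the learner gives it. They can be far smaller, since an expert that has been discarded contributes almost nothing. Against a fixed expert, the cumulative variance $V_T$ can replace the squared ranges at the cost of a constant factor and a lower-order additive term \cite{CMS,AdaHedge}. We ask what this replacement costs against a moving competitor.

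The question comes from the work of Gokcesu and Kozat \cite{GK}. For known $P$ and $T$, their Theorem IV.7 and Corollary IV.8 give dynamic regret bounds with the leading terms
\begin{equation}\label{eq:source}
2\sqrt{2(2+P)\log(M(T+1))\,V_T}\qquad\text{and}\qquad 2\sqrt{(2+P)\log(M(T+1))\,Q_T},
\end{equation}
where $Q_T$ is the cumulative second moment about the smallest loss of each round. They treat the $\log T$ factor and the need to know $P$ as redundancies, and remove them in turn. However, each step changes the measure of the losses. The bound without $\log T$ takes the second moment under a smoothed distribution that the learner does not play. The universal bound, which holds for all $P$ at once, uses the squared ranges. Their lower bound also concerns ranges only. We prove that neither step is possible with $V_T$ or $Q_T$, and we find the best possible form of both bounds in \eqref{eq:source}.

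The state of the art is otherwise as follows. For a fixed competitor, AdaHedge has the leading term $2\sqrt{V_T\log M}$ \cite{AdaHedge}. For a class of expert sequences with known complexity $W$, essentially a code length, the leading term $2.4\sqrt{WV_T}$ is obtained in \cite{GG}. Worst-case tracking bounds hold without $\log T$ even for all segmentations at once \cite{RESET}. Bounds in terms of the squared losses of the \emph{competitor} form a different family \cite{LZ}, in which the number of switches need not be known \cite{CLW}. The tracking lower bound of \cite{WHL} concerns the variance of the loss distributions and has no $\log T$ factor.

The closest negative results are due to Marinov and Zimmert \cite{MZ}. Answering a question of Freund \cite{Freund}, they show that bounds in the learner's variance cannot adapt to an unknown quantile of a large set of fixed experts; see also \cite{NH}, which reports a direct construction by H.~Luo. They also obtain a trade-off, up to logarithmic factors, for switching bandits against adaptive adversaries. Our trade-off has the same shape. Like them, we use an expert with constant loss that is slightly better than a group of noisy ones. Those results do not give the dependence on the horizon or any leading constant for second-order tracking, and to our knowledge neither was known.

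\subsection{Contributions}
\begin{itemize}
\item We find the optimal coefficient of $\sqrt{V_T}$ up to a factor $1+o(1)$, for all $M\geq3$ and $1\leq P=o(T/\log M)$. A unit of path length costs $\log(MT/P)$.
\item We do the same for $\sqrt{Q_T}$, where a unit of path length costs only $\log(M\sqrt{T/P})$. For fixed $M$ and $P$, each bound in \eqref{eq:source} can therefore be divided asymptotically by $\sqrt{2(2+P)/P}$, and by no more.
\item We show that the $\log T$ factor remains with only two experts, and even if an additive term $T^{0.49}$ is allowed.
\item We show that universal second-order tracking is impossible. For fixed $M\geq3$ and $\bar P=T^{o(1)}$, covering all $P\in[1,\bar P]$ with one algorithm costs asymptotically the factor $(\bar P^{1/4}+\bar P^{-1/4})/2$.
\end{itemize}

\subsection{Outline}
The sections are listed below. All proofs are in the appendices.
\begin{enumerate}
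\item[\ref{sec:problem}:] The game, the second-order measures and the notion of a guarantee.
\item[\ref{sec:lower}:] One parametric lower bound and its consequences for a known path length.
\item[\ref{sec:upper}:] The matching algorithm and the min-max theorem.
\item[\ref{sec:universal}:] The trade-off for an unknown path length.
\item[\ref{sec:conclusion}:] A summary and the cases left open.
\end{enumerate}

\section{Problem Description}\label{sec:problem}
In round $t=1,\ldots,T$, the learner chooses a distribution $p_t$ over $M\geq2$ experts and then observes a loss vector $l_t\in\mathbb{R}^M$. For $P\geq0$, its dynamic regret is
\begin{equation*}
R_T(P)=\max\left\{\sum_{t=1}^T l_t^\top(p_t-p_t^*)\;:\;\frac12\sum_{t=1}^{T-1}\|p_{t+1}^*-p_t^*\|_1\leq P\right\},
\end{equation*}
where the $p_t^*$ range over distributions. A competitor that follows one expert at a time and switches $k$ times has path length $k$. The function $R_T$ is concave, since the objective is linear in the competitor and the path length is convex.

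We write $u$ for the uniform distribution, $\Ep{X_m}{p}=\sum_m p_mX_m$, $(x)_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. Logarithms are natural.

\subsection{Some Definitions}
\begin{definition}[Second-Order Measures]
Let $\mu_t=l_t^\top p_t$ and $z_t=\min_m l_{t,m}$. Define
\begin{equation*}
v_t=\Ep{(l_{t,m}-\mu_t)^2}{p_t},\qquad q_t=\Ep{(l_{t,m}-z_t)^2}{p_t},\qquad V_T=\sum_{t=1}^Tv_t,\qquad Q_T=\sum_{t=1}^Tq_t.
\end{equation*}
For $\alpha\in(0,1)$, the smoothed measure $Q_T^{(\alpha)}$ is defined like $Q_T$, with the expectation taken under $(1-\alpha)p_t+\alpha u$. We also set $E_T=\max_{t\leq T,\,m}|l_{t,m}-\mu_t|$ and $V_0=Q_0=E_0=0$.
\end{definition}
These are the quantities used in \cite{GK}, where $Q_T^{(\alpha)}$ is called $Q_T^d$.

\begin{definition}[Guarantee]
Fix $M$, $T$ and a measure $S\in\{V,Q,Q^{(\alpha)}\}$. For $A,B\geq0$, an algorithm has the \emph{guarantee $(A,B)$ at $P$} if
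\begin{equation*}
R_T(P)\leq A\sqrt{S_T}+B\qquad\text{for all }l_1,\ldots,l_T\in[0,1]^M.
\end{equation*}
If the $p_t$ are random, we take expectations on both sides. We call $A$ the \emph{coefficient}.
\end{definition}
Our lower bounds allow the algorithm to know every parameter. Our upper bounds hold for arbitrary real losses.

\begin{definition}[Tracking Complexity]
For $\theta\in(0,1]$ and $1\leq P\leq T$, let
\begin{equation*}
K_\theta=(1+P)\log M+\theta P\log(T/P).
\end{equation*}
The \emph{exponent} of a measure is $\gamma=1$ for $V$ and $\gamma=1/2$ for $Q$.
\end{definition}

Unless stated otherwise, $M$ and $P$ may vary with $T$ in asymptotic statements.

\section{Adversarial Lower Bounds}\label{sec:lower}
The learner influences $V_T$ and $Q_T$, so it can loosen its own guarantee by putting weight on noisy experts. A lower bound has to charge it for doing so. We give one expert, the anchor, a constant loss, and give some others Bernoulli losses with a slightly larger mean. The gap is chosen so that each unit of variance costs about $\eta/2$ in regret against the anchor. A noisy expert nevertheless gets far ahead of the anchor from time to time, and the competitor collects these runs.

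The first lemma quantifies both effects. Its proof is Wald's change of measure \cite{Wald}, which also underlies the logarithmic delay in change detection \cite{Lorden}.

\begin{lemma}[Rare Lead]\label{lem:lead}
Let $0<\epsilon,\eta\leq\xi\leq1/10$ and $c=c(\epsilon,\eta)=-\eta^{-1}\log(1-\epsilon+\epsilon e^{-\eta})$. Then $c>0$ and
\begin{equation*}
\epsilon-c\geq(1-2\xi)\,\epsilon\eta/2.
\end{equation*}
Let $X_1,X_2,\ldots$ be independent Bernoulli variables with mean $\epsilon$. For $\lambda>0$ and any integer $w\geq50(1+\lambda)/(\epsilon\eta^2)$,
\begin{equation*}
\Pr\left(\max_{s\leq w}\sum_{i=1}^s(c-X_i)\geq\frac{\lambda}{\eta}\right)\geq\frac{e^{-\lambda}}{3}.
\end{equation*}
\end{lemma}

A single value of $\eta$ would lose a factor $\sqrt2$ in the final bound. We therefore let $\eta$ decrease slowly, and stop the game at a value that the learner cannot foresee.

\begin{theorem}[Parametric Lower Bound]\label{thm:lower}
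Let $0<\epsilon,\eta\leq\xi\leq1/10$, $J=\lceil\xi^{-2}\rceil$ and $C=102J(1-\xi)^{-2J}$. Let $M\geq3$, $N\geq1$ and $n\geq2$ be integers with
\begin{equation}\label{eq:fit}
CNn\log(Mn)\leq\epsilon\eta^2T.
\end{equation}
Put $\lambda_0=\log_+(M/C)$ and $\lambda=\log_+(Mn/C)$. Put $I=0$ for $V$, $I=\epsilon^2T$ for $Q$, and $I=(\epsilon^2+\alpha\epsilon)T$ for $Q^{(\alpha)}$.

For every algorithm there is one number $a\geq0$ such that each of its guarantees $(A,B)$, at each $P\in[0,N]$, satisfies
\begin{equation}\label{eq:master}
A\left(a+\eta\sqrt I\right)\geq(1-3\xi)\left(a^2+K'\right),\qquad\text{where }K'=\lambda_0+P\lambda-2\eta B.
\end{equation}
In particular, if $K'>0$, then
\begin{equation}\label{eq:master2}
A\geq2(1-3\xi)\left(\sqrt{K'}-\eta\sqrt I\right).
\end{equation}
For $M=2$, the same holds with $P\lambda/2$ in place of $P\lambda$.
\end{theorem}

The losses in the proof do not depend on the learner. For $M\geq3$ and integer $P$, the competitor follows one expert at a time, so the bound also applies to switching regret.

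The parameter $n$ counts the attempts that each noisy expert gets per switch, and it explains the two exponents. An attempt takes on the order of $1/\epsilon$ rounds, up to a logarithmic factor. For $V$, we can keep $\epsilon$ constant, which allows about $T/P$ attempts. For $Q$, even a learner that stays on the anchor may accumulate $\epsilon^2T$. This limits $\epsilon$ to about $\sqrt{P/T}$ and leaves about $\sqrt{T/P}$ attempts.

\begin{corollary}[Known Path Length]\label{cor:known}
Consider $V$ or $Q$, with exponent $\gamma$. Let $M\geq3$, $P\geq1$ and $T/(P\log M)\to\infty$. Fix $\beta\in[0,1/2)$. Every guarantee $(A,B)$ at $P$ with $B=O(K_1^{1-\beta}T^\beta)$ satisfies
\begin{equation*}
A\geq(2-o(1))\sqrt{K_{(1-2\beta)\gamma}}.
\end{equation*}
For $M=2$, the same holds with $\sqrt2$ in place of the leading constant $2$.
\end{corollary}

Thus, for fixed $M$ and $P$, no additive term $T^\beta$ with $\beta<1/2$ permits a bounded coefficient. The threshold $1/2$ is exact, since the range-based bound of \cite{GK} is a guarantee $(0,O(\sqrt T))$.

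The same construction shows how much smoothing can gain.

\begin{corollary}[Smoothed Second Moment]\label{cor:smooth}
Let $M\geq3$, $P\geq1$ and $K^{(\alpha)}=(1+P)\log M+P\log(1/\alpha)$. Suppose that $\alpha\to0$ and $\alpha^2T\geq K^{(\alpha)}$. Every guarantee $(A,0)$ at $P$ for $Q^{(\alpha)}$ satisfies $A\geq(2-o(1))\sqrt{K^{(\alpha)}}$.
\end{corollary}

\begin{remark}
For $Q^{(\alpha)}$, the proof of Corollary V.4 in \cite{GK} gives the coefficient
\begin{equation*}
2\sqrt{\frac{\log(M^2/\alpha)}{(1-\alpha)^2}+\frac{P\log(M/\alpha)}{1-\alpha}}.
\end{equation*}
If $P\to\infty$ in Corollary \ref{cor:smooth}, that coefficient is optimal up to a factor $1+o(1)$.
\end{remark}

\section{Exponential Weighting with Vanishing Truncation}\label{sec:upper}
Our algorithm combines known components. As in \cite{HW01}, it keeps exponential weights $d_t$ above a floor. As in \cite{GK}, it subtracts the floor before playing. As in \cite{CGLS}, it changes the learning rate by raising the weights to a power. The new step is a bound on the cost of the floor in terms of the distribution that is actually played.

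Until a non-constant loss vector appears, we play $u$. The earlier rounds add nothing to the regret or to the measures, and our bounds are non-decreasing in $T$. We therefore skip these rounds and assume that $l_1$ is non-constant.

Let $1>\alpha_1\geq\alpha_2\geq\cdots>0$. Let $\tau_1=0$, and for $t\geq2$ let $\tau_t>0$ be an inverse learning rate determined by the rounds before $t$. Write
\begin{equation*}
x_{t,m}=l_{t,m}-z_t\geq0,\qquad g_t=\mu_t-z_t,\qquad\Lambda_t=\log(M/\alpha_t).
\end{equation*}
Starting from $d_1=u$, the algorithm uses
\begin{equation}\label{eq:alg}
p_t=\frac{d_t-\alpha_tu}{1-\alpha_t},\qquad
d_{t+1,m}=\max\left\{\frac{\alpha_{t+1}}{M},\;\sigma_t\,d_{t,m}^{\,\tau_t/\tau_{t+1}}e^{-x_{t,m}/\tau_{t+1}}\right\}.
\end{equation}
Here $\sigma_t>0$ is the unique value that makes $d_{t+1}$ a distribution. It can be found by sorting.

\begin{lemma}[Parametric Regret Bound]\label{lem:param}
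Let $\delta_1=g_1$, and for $t\geq2$ let
\begin{equation*}
\delta_t=g_t+\tau_t\log\left(\alpha_t+(1-\alpha_t)\Ep{e^{-x_{t,m}/\tau_t}}{p_t}\right).
\end{equation*}
For all $T$ and $P\geq0$, algorithm \eqref{eq:alg} satisfies
\begin{equation*}
R_T(P)\leq\sum_{t=1}^T\delta_t+\log M\sum_{t=1}^T(\tau_{t+1}-\tau_t)_++P\max_{t\leq T}\tau_t\Lambda_t.
\end{equation*}
\end{lemma}

For $\alpha_t=0$, the quantity $\delta_t$ would be the mixability gap of \cite{AdaHedge}. The floor adds about $\alpha_tg_t$ to it. The variance does not control $g_t$, so for $V$ we take $\alpha_t$ summable. In contrast, $q_t=v_t+g_t^2$, so for $Q$ it is enough that $\alpha_t$ be square-summable. This gives the same two exponents as the lower bound.

\begin{theorem}[Second-Order Regret]\label{thm:upper}
Let $1\leq a_1\leq a_2\leq\cdots$, and define
\begin{equation*}
A_T(P)=\max_{t\leq T}\left(a_t+\frac{1+\log M}{a_t}\right)+P\max_{t\leq T}\frac{\Lambda_t}{a_t}.
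\end{equation*}
The following bounds hold for all $T$, all $P\geq0$ and all real losses.
\begin{enumerate}
\item[(i)] With $\tau_t=\sqrt{Q_{t-1}}/a_t$,
\begin{equation*}
R_T(P)\leq\left(A_T(P)+\Big(\sum_{t=1}^T\alpha_t^2\Big)^{1/2}\right)\sqrt{Q_T}.
\end{equation*}
\item[(ii)] With $\tau_t=\sqrt{V_{t-1}}/a_t+2E_{t-1}$,
\begin{equation*}
R_T(P)\leq A_T(P)\sqrt{V_T}+2\left(1+\log M+P\Lambda_T+\sum_{t=1}^T\alpha_t\right)E_T.
\end{equation*}
\end{enumerate}
\end{theorem}

We now choose the parameters without using the horizon or the loss range.

\begin{corollary}[Setting $\alpha_t$ and $a_t$]\label{cor:tuned}
Given $P\geq1$ and the exponent $\gamma$ of the measure, set
\begin{equation}\label{eq:alpha}
\alpha_t=\left[(1+t/P)\left(1+\log(1+t/P)\right)^2\right]^{-\gamma}
\end{equation}
and $a_t=\sqrt{1+\log M+P\Lambda_t}$. The two versions of the algorithm satisfy, respectively,
\begin{equation*}
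R_T(P)\leq\left(2a_T+\sqrt P\right)\sqrt{Q_T}\qquad\text{and}\qquad R_T(P)\leq2a_T\sqrt{V_T}+2\left(a_T^2+P\right)E_T.
\end{equation*}
Moreover, $a_T^2=(1+o(1))K_\gamma$ as $T/P\to\infty$.
\end{corollary}

Together with Section \ref{sec:lower}, this gives our main result.

\begin{theorem}[Min-Max Coefficients]\label{thm:main}
For $S\in\{V,Q\}$, let $A_S^*$ be the infimum of all $A$ for which some algorithm has the guarantee $(A,3K_1)$ at $P$. If $M\geq3$, $P\geq1$ and $T/(P\log M)\to\infty$, then
\begin{align*}
A_V^*&=(2+o(1))\sqrt{(1+P)\log M+P\log(T/P)},\\
A_Q^*&=(2+o(1))\sqrt{(1+P)\log M+\tfrac12P\log(T/P)}.
\end{align*}
The factor $3$ in the additive term may be replaced by any larger constant. For $Q$, it may be replaced by any non-negative constant.
\end{theorem}

\section{Universal Competition}\label{sec:universal}
Corollary \ref{cor:tuned} needs $P$. For range-based bounds, \cite{GK} removes this need at the cost of a constant factor by combining copies of one algorithm. No method can do so for $V$ or $Q$. The reason is that the number $a$ in Theorem \ref{thm:lower} is the same for all path lengths. Every algorithm is thus limited as if it had committed to one learning rate $a/\sqrt{S_t}$.

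\begin{theorem}[Trade-off Among Path Lengths]\label{thm:frontier}
Consider $V$ or $Q$, with exponent $\gamma$. For $\nu\in[0,\gamma)$, define
\begin{equation*}
F_\nu(a,P)=a+\frac{\log M+P\log(MT^{\gamma-\nu})}{a}.
\end{equation*}
Let $T\to\infty$, with $M\geq3$ and $\log M\leq T^{o(1)}$.
\begin{enumerate}
\item[(i)] Fix $\nu$ and $\xi\in(0,1/10]$. Let $1\leq\bar P\leq T^{\nu+o(1)}$ and $1\leq D\leq T^{o(1)}$. For all large $T$ and every algorithm, there is one $a\geq1$ such that each guarantee $(A,(1+P)D)$ of the algorithm, at each $P\in[0,\bar P]$, satisfies
\begin{equation*}
A\geq(1-4\xi)F_\nu(a,P)-C'.
\end{equation*}
The constant $C'$ depends only on $\xi$. For $M=2$, the same holds with $F_\nu(a,P/2)$.
\item[(ii)] For every $a\geq1$, one algorithm has, at all $P\geq0$ simultaneously, a guarantee with
\begin{equation*}
A\leq(1+o(1))F_0(a,P)+2,\qquad B=O((1+P)\log(MT)).
\end{equation*}
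The error terms are uniform in $a$ and $P$.
\end{enumerate}
\end{theorem}

For $\nu=0$, the two parts match in the leading constant. For fixed $\nu>0$, they match up to a constant factor.

\begin{corollary}[Price of Universality]\label{cor:price}
Consider $V$ or $Q$. Fix $M$, let $T\to\infty$, and allow additive terms $(1+P)D$, where $\log^2T\leq D\leq T^{o(1)}$.
\begin{enumerate}
\item[(i)] Let $M\geq2$ and fix $\nu\in(0,\gamma)$. An algorithm with coefficient $A_0\geq1$ at $P=0$ has coefficient $\Omega(P\log T/A_0)$ at every $P\in[1,T^\nu]$. In particular, no algorithm has coefficient $T^{o(1)}\sqrt{1+P}$ at all $P$.
\item[(ii)] Let $M\geq3$ and $1\leq\bar P\leq T^{o(1)}$. The infimum of all $r$ for which one algorithm has coefficient $rA_S^*$ at every $P\in[1,\bar P]$ is
\begin{equation*}
(1+o(1))\,\frac{\bar P^{1/4}+\bar P^{-1/4}}{2}.
\end{equation*}
\end{enumerate}
\end{corollary}

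\section{Conclusion}\label{sec:conclusion}
We have determined how far the two second-order tracking bounds in \eqref{eq:source} can be improved. The optimal leading constant is $2$ for both measures. A unit of path length costs $\log(MT/P)$ for the variance and $\log(M\sqrt{T/P})$ for the second moment about the smallest loss. Neither measure admits a horizon-free bound or a universal one, so the changes of measure made in \cite{GK} were necessary.

Two questions remain open. For two experts, we only place the leading constant between $\sqrt2$ and $2$. For an unknown path length that may be polynomial in $T$, we determine the trade-off only up to a constant factor, and only for $P\leq T^\nu$ with $\nu<\gamma$.

\begin{thebibliography}{99}
\bibitem{HW98} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol. 32, pp. 151--178, 1998.
\bibitem{HW01} M. Herbster and M. K. Warmuth, ``Tracking the best linear predictor,'' \emph{J. Mach. Learn. Res.}, vol. 1, pp. 281--309, 2001.
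\bibitem{CGLS} N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz, ``Mirror descent meets fixed share (and feels no regret),'' in \emph{Proc. NIPS}, 2012.
\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Machine Learning}, vol. 66, pp. 321--352, 2007.
\bibitem{AdaHedge} S. de Rooij, T. van Erven, P. D. Gr\"unwald, and W. M. Koolen, ``Follow the leader if you can, hedge if you must,'' \emph{J. Mach. Learn. Res.}, vol. 15, pp. 1281--1316, 2014.
\bibitem{GK} H. Gokcesu and S. S. Kozat, ``Optimal tracking in prediction with expert advice,'' arXiv:2208.03708, 2022.
\bibitem{GG} K. Gokcesu and H. Gokcesu, ``A generalized online algorithm for translation and scale invariant prediction with expert advice,'' arXiv:2009.04372, 2020.
\bibitem{RESET} S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster, ``Online convex optimisation: The optimal switching regret for all segmentations simultaneously,'' arXiv:2405.20824, 2024.
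\bibitem{LZ} S. Lu and L. Zhang, ``Adaptive and efficient algorithms for tracking the best expert,'' arXiv:1909.02187, 2019.
\bibitem{CLW} L. Chen, H. Luo, and C.-Y. Wei, ``Impossible tuning made possible: A new expert algorithm and its applications,'' in \emph{Proc. COLT}, 2021.
\bibitem{WHL} C.-Y. Wei, Y.-T. Hong, and C.-J. Lu, ``Tracking the best expert in non-stationary stochastic environments,'' in \emph{Proc. NIPS}, 2016.
\bibitem{MZ} T. V. Marinov and J. Zimmert, ``The Pareto frontier of model selection for general contextual bandits,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{Freund} Y. Freund, ``Open problem: Second order regret bounds based on scaling time,'' in \emph{Proc. COLT}, 2016.
\bibitem{NH} Y. Freund, N. J. A. Harvey, V. S. Portella, Y. Qi, and Y.-X. Wang, ``A second order regret bound for NormalHedge,'' arXiv:2602.08151, 2026.
\bibitem{Wald} A. Wald, \emph{Sequential Analysis}. Wiley, 1947.
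\bibitem{Lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol. 42, pp. 1897--1908, 1971.
\end{thebibliography}

\appendices

\section{Proofs of Section \ref{sec:lower}}

\subsection{Proof of Lemma \ref{lem:lead}}
\begin{proof}
For $s\in[0,\eta]$, let $f(s)=\epsilon e^{-s}/(1-\epsilon+\epsilon e^{-s})$. Then $f(0)=\epsilon$ and $c=\eta^{-1}\int_0^\eta f(s)\,ds>0$. Since $(1-\xi)\epsilon\leq f\leq\epsilon\leq\xi$, we have $-f'=f(1-f)\geq(1-2\xi)\epsilon$. Integrating from each endpoint gives
\begin{equation*}
\epsilon-c\geq(1-2\xi)\epsilon\eta/2,\qquad c-f(\eta)\geq(1-2\xi)\epsilon\eta/2\geq0.4\,\epsilon\eta.
\end{equation*}

Let $Y_s=\sum_{i\leq s}(c-X_i)$. Let $\Pr'$ be the law under which the $X_i$ are independent Bernoulli variables with mean $f(\eta)$. On the first $s$ variables, its density with respect to $\Pr$ is $e^{\eta Y_s}$. Under $\Pr'$, the variable $Y_w$ has mean at least $0.4\,\epsilon\eta w$ and variance at most $\epsilon w$. Also $\lambda/\eta\leq0.2\,\epsilon\eta w$. By Chebyshev's inequality,
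\begin{equation*}
{\Pr}'(Y_w<\lambda/\eta)\leq\frac{25}{\epsilon\eta^2w}\leq\frac12.
\end{equation*}
Let $s^*$ be the first time at which $Y_s\geq\lambda/\eta$. The increments are at most $c\leq\xi$, so $\eta Y_{s^*}\leq\lambda+\xi^2$. Therefore
\begin{equation*}
\Pr(s^*\leq w)=\E'\left[e^{-\eta Y_{s^*}}\mathbf{1}\{s^*\leq w\}\right]\geq\tfrac12e^{-\lambda-\xi^2}\geq\tfrac13e^{-\lambda}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Assume first that $M\geq3$. For $j=1,\ldots,J$, put
\begin{equation*}
\rho=1-\xi,\qquad\eta_j=\eta\rho^{j-1},\qquad c_j=c(\epsilon,\eta_j),\qquad w=\left\lceil\frac{50(1+\lambda)}{\epsilon\eta_J^2}\right\rceil.
\end{equation*}

\emph{Step 1: The environments.} Expert $1$ is the anchor. From the other experts, choose disjoint pools $\mathcal G_0,\mathcal G_1$ of size $\lfloor M/3\rfloor\geq M/5$ and $\mathcal F_1,\ldots,\mathcal F_J$ of size $\lfloor M/(6J)\rfloor$. There are enough experts: $1+2M/3+M/6\leq M$ for $M\geq6$, and only three experts are needed for $M<6$.

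Time is divided into $J$ blocks. Block $j$ consists of phases $0,1,\ldots,N$, and each phase consists of windows of $w$ rounds.
\begin{itemize}
\item Phase $0$ has one window, the pool $\mathcal F_j$ and the target $\lambda_0/\eta_j$.
\item Phase $k\geq1$ has $n$ windows, the pool $\mathcal G_{k\bmod2}$ and the target $\lambda/\eta_j$.
\end{itemize}
At the start of a phase with a positive target, the experts in its pool are \emph{active}. All other experts are passive, as are all experts in a phase with target zero. In block $j$, passive experts have loss $c_j$, and active experts have independent Bernoulli losses with mean $\epsilon$.

The \emph{lead} of an active expert $m$ is the sum of $c_j-l_{t,m}$ since the start of the current window. Once its lead reaches the target, the expert \emph{wins}, and it is passive for the rest of the phase. The active set in each round is thus determined by the earlier losses.

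Since $1+\lambda\leq\log(Mn)$, the total length of the blocks is
\begin{equation*}
J(1+Nn)w\leq2JNn\cdot\frac{51\log(Mn)}{\epsilon\eta^2\rho^{2J}}\leq T
\end{equation*}
by \eqref{eq:fit}. \emph{Environment $j$} runs blocks $1,\ldots,j$ and then gives zero loss to all experts. These final rounds affect neither the regret nor the measures.

\emph{Step 2: The competitor.} A phase with a positive target has no winner only if every pair of a pool expert and a window fails to reach the target. Attach an independent Bernoulli sequence to each pair, and apply Lemma \ref{lem:lead}.

If $\lambda_0>0$, then $M>C\geq6J$. Phase $0$ then has at least $M/(12J)$ pairs, each with success probability at least $C/(3M)$. If $\lambda>0$, each later phase has at least $Mn/5$ pairs, each with success probability at least $C/(3Mn)$. In both cases, the probability that there is no winner is at most $\exp(-C/(36J))$. This is at most $\xi$, because $C\geq102Je^{2/\xi}$.

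Fix $j$ and an integer $0\leq k\leq N$, and define a competitor for environment $j$ in hindsight. From round $1$, it follows a winner of phase $0$ of block $j$, or the anchor if there is none. This expert is passive in all other phases. In each of the last $k$ phases of block $j$, the competitor switches to a winner at the start of the window in which that expert wins. If there is no winner, it switches to the anchor at the start of the phase.

This competitor switches at most $k$ times. The expert that it holds on entering any of these $k$ phases is passive throughout that phase, because consecutive phases use disjoint pools. Hence it gains at least the target over the anchor for each winner it follows, and has the anchor's loss at all other times.

Let $r_j$ be the learner's expected regret against the anchor in environment $j$. We have shown that, in this environment,
\begin{equation}\label{eq:competitor}
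\E R_T(P)\geq r_j+(1-\xi)\frac{\lambda_0+P\lambda}{\eta_j}
\end{equation}
for integer $P\in[0,N]$. By concavity of $R_T$, this holds for all $P\in[0,N]$.

\emph{Step 3: The learner.} Let $\pi_t$ be the weight that $p_t$ gives to the active experts. Let $W_j=\epsilon\,\E\sum_t\pi_t$, where the sum is over blocks $1,\ldots,j$, and let $W_0=0$. By causality, $W_j$ is the same in environments $j,\ldots,J$.

Consider a round of block $i$, and write $\E_t$ for the expectation given the past and $p_t$. Lemma \ref{lem:lead} gives
\begin{equation*}
\E_t[\mu_t-c_i]=(\epsilon-c_i)\pi_t\geq\frac{1-2\xi}{2}\,\eta_i\epsilon\pi_t.
\end{equation*}
Summing over rounds and then summing by parts,
\begin{equation}\label{eq:anchor}
r_j\geq\frac{1-2\xi}{2}\sum_{i\leq j}\eta_i(W_i-W_{i-1})=\frac{1-2\xi}{2}\Big(\eta_jW_j+\xi\sum_{i<j}\eta_iW_i\Big).
\end{equation}

The variance is at most the second moment about $c_i$, and $0<c_i\leq\epsilon$. Therefore
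\begin{equation*}
\E_tv_t\leq\pi_t(\epsilon-2\epsilon c_i+c_i^2)\leq\epsilon\pi_t.
\end{equation*}
Since $0\leq z_t\leq l_{t,m}$, we also have
\begin{equation*}
\E_tq_t\leq\E_t\sum_mp_{t,m}l_{t,m}^2\leq\epsilon\pi_t+\epsilon^2.
\end{equation*}
For $Q^{(\alpha)}$, the last bound holds with $\pi_t+\alpha$ in place of $\pi_t$. For each measure, it follows that $\E S_T\leq W_j+I$ in environment $j$.

The losses are independent of the learner's randomness, so we may average its guarantee over them. By Jensen's inequality,
\begin{equation}\label{eq:guarantee}
\E R_T(P)\leq A\left(\sqrt{W_j}+\sqrt I\right)+B.
\end{equation}

\emph{Step 4: Averaging over the environments.} Let $U_j=\eta_j^2W_j$. Combine \eqref{eq:competitor}, \eqref{eq:anchor} and \eqref{eq:guarantee}, multiply by $\eta_j$, and use $\eta_j\leq\eta$. This gives
\begin{equation}\label{eq:block}
(1-2\xi)\Big(\frac{U_j}{2}+\frac{\xi}{2}\sum_{i<j}\rho^{j-i}U_i+\lambda_0+P\lambda\Big)\leq A\left(\sqrt{U_j}+\eta\sqrt I\right)+\eta B.
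\end{equation}
When the bracket on the left is summed over $j=1,\ldots,J$, the coefficient of $U_i$ is
\begin{equation*}
\kappa_i=\frac12+\frac{\xi}{2}\sum_{s=1}^{J-i}\rho^s=\frac{2-\xi-\rho^{J-i+1}}{2}\in\left[\tfrac12,1\right].
\end{equation*}
Define $a\geq0$ by $a^2=J^{-1}\sum_i\kappa_iU_i$. This number does not depend on $P$, $A$, $B$ or the measure.

On $[1/2,1]$, we have $1/\kappa\leq3-2\kappa$. Hence
\begin{equation*}
\frac1J\sum_i\frac1{\kappa_i}\leq1+\xi+\frac1{\xi J}\leq(1+\xi)^2.
\end{equation*}
By the Cauchy--Schwarz inequality, $J^{-1}\sum_i\sqrt{U_i}\leq(1+\xi)a$. The average of \eqref{eq:block} over $j$ therefore yields
\begin{equation*}
(1-2\xi)\left(a^2+\lambda_0+P\lambda\right)\leq(1+\xi)A\left(a+\eta\sqrt I\right)+\eta B.
\end{equation*}
We have $2(1-2\xi)\geq1$ and $(1-2\xi)/(1+\xi)\geq1-3\xi$. This proves \eqref{eq:master} when $a^2+K'\geq0$, and \eqref{eq:master} is trivial otherwise.

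Now let $K'>0$ and $s=\eta\sqrt I$. Then $a+s>0$ by \eqref{eq:master}, and \eqref{eq:master2} follows from the identity
\begin{equation*}
a^2+K'-2\left(\sqrt{K'}-s\right)(a+s)=\left(a+s-\sqrt{K'}\right)^2+s^2\geq0.
\end{equation*}

\emph{Two experts.} Here $\lambda_0=0$. Take $\mathcal G_0=\mathcal G_1=\{2\}$, and let the competitor return to the anchor after every win. It then needs at most $2k$ switches for $k$ phases. By concavity, \eqref{eq:competitor} holds with $P\lambda/2$ in place of $P\lambda$. The remaining steps are unchanged.
\end{proof}

\subsection{Proof of Corollary \ref{cor:known}}
\begin{proof}
Write $K=K_1$, $H=T/K$ and $\theta=(1-2\beta)\gamma$. The assumptions imply $H\to\infty$ and $K/P\to\infty$. Choose a constant $b\geq1$ with $B\leq bKH^\beta$. Fix $\xi\leq\min\{1/10,\theta/4\}$, and set
\begin{equation*}
N=\lceil P\rceil,\qquad\eta=\frac{\xi}{bH^\beta},\qquad n=\left\lfloor\frac{\xi^3H^\theta}{2Cb^2}\right\rfloor,\qquad
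\epsilon=\begin{cases}\xi&\text{for }V,\\ \xi H^{\beta-1/2}&\text{for }Q.\end{cases}
\end{equation*}
For both measures,
\begin{equation*}
\epsilon\eta^2T=\xi^3b^{-2}H^\theta K,\qquad\eta B\leq\xi K,\qquad\eta\sqrt I\leq\xi^2\sqrt K.
\end{equation*}
Eventually $2\leq n\leq T/P$, so $N\log(Mn)\leq2P\log(MT/P)\leq2K$. Thus \eqref{eq:fit} holds.

Next, $\log n=\theta\log(T/P)-\theta\log(K/P)-O(1)$. Since $K/P\to\infty$,
\begin{equation*}
\lambda_0+P\lambda\geq K_\theta-P\log(K/P)-O(P)=K_\theta-o(K).
\end{equation*}
By \eqref{eq:master2},
\begin{equation*}
A\geq2(1-3\xi)\left(\sqrt{K_\theta-2\xi K-o(K)}-\xi^2\sqrt K\right).
\end{equation*}
As $K\leq K_\theta/\theta$ and $\xi$ can be arbitrarily small, the claim follows. For $M=2$, the same parameters give $P\lambda/2\geq K_\theta/2-o(K)$, which yields the constant $\sqrt2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:smooth}}
\begin{proof}
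Write $K=K^{(\alpha)}$ and fix $\xi\leq1/10$. Take $N=\lceil P\rceil$, $\eta=\xi$, $\epsilon=\xi K/(\alpha T)$ and $n=\lfloor\xi^3/(2C\alpha)\rfloor$. Then $\epsilon\leq\xi\alpha$, so $I\leq2\alpha\epsilon T=2\xi K$. Eventually $2\leq n\leq1/\alpha$, and hence
\begin{equation*}
CNn\log(Mn)\leq2CKn\leq\xi^3K/\alpha=\epsilon\eta^2T.
\end{equation*}
Finally, $\lambda_0+P\lambda\geq K-O(P)=(1-o(1))K$. Apply \eqref{eq:master2} and let $\xi$ tend to zero.
\end{proof}

\section{Proofs of Section \ref{sec:upper}}

\subsection{Proof of Lemma \ref{lem:param}}
\begin{proof}
Let $y_{t,m}=-\tau_t\log d_{t,m}\in[0,\tau_t\Lambda_t]$ and $h_t=\tau_{t+1}\log\sigma_t$. By \eqref{eq:alg}, $h_t$ solves $\Phi(h_t)=1$, where
\begin{equation*}
\Phi(h)=\sum_m\max\left\{\frac{\alpha_{t+1}}{M},\;\exp\left(\frac{h-y_{t,m}-x_{t,m}}{\tau_{t+1}}\right)\right\}.
\end{equation*}
The function $\Phi$ is non-decreasing, and it is strictly increasing wherever it exceeds $\alpha_{t+1}$. Thus $\Phi(h)\leq1$ implies $h\leq h_t$. We use this to prove
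\begin{equation}\label{eq:normalizer}
h_t\geq g_t-\delta_t-(\tau_{t+1}-\tau_t)_+\log M.
\end{equation}

Put $h=g_t-\delta_t\geq0$. For $t\geq2$, define
\begin{equation*}
d'_m=e^{h/\tau_t}\left((1-\alpha_t)p_{t,m}e^{-x_{t,m}/\tau_t}+\frac{\alpha_t}{M}\right).
\end{equation*}
This is the update of $d_t$ in which the floor is charged the smallest loss of the round. By the definition of $\delta_t$, it is a distribution. Since $h\geq0$ and $x_{t,m}\geq0$,
\begin{equation*}
d'_m\geq\alpha_t/M\qquad\text{and}\qquad-\tau_t\log d'_m\leq y_{t,m}+x_{t,m}-h.
\end{equation*}
For $t=1$, we have $\tau_1=h=0$, and $d'=u$ has the same two properties.

If $\tau_{t+1}\leq\tau_t$, let $d''=d'$. Otherwise, let $d''=\phi d'+(1-\phi)u$ with $\phi=\tau_t/\tau_{t+1}$. In both cases, $d''$ is a distribution with $d''_m\geq\alpha_{t+1}/M$, and
\begin{equation*}
-\tau_{t+1}\log d''_m\leq-\tau_t\log d'_m+(\tau_{t+1}-\tau_t)_+\log M.
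\end{equation*}
The first case uses $d'_m\leq1$, and the second uses concavity of the logarithm. Let $h'$ be the right-hand side of \eqref{eq:normalizer}. The last two displays show that the $m$th term of $\Phi(h')$ is at most $d''_m$. Hence $\Phi(h')\leq1$, which proves \eqref{eq:normalizer}.

The update also gives $y_{t+1,m}\leq y_{t,m}+x_{t,m}-h_t$. Since $y_1=0$ and $y_{T+1}\geq0$, every competitor of path length at most $P$ satisfies
\begin{equation*}
\sum_{t=1}^T\left(h_t-x_t^\top p_t^*\right)\leq\sum_{t=1}^T(y_t-y_{t+1})^\top p_t^*\leq\sum_{t=2}^Ty_t^\top(p_t^*-p_{t-1}^*)\leq P\max_{t\leq T}\tau_t\Lambda_t.
\end{equation*}
The last step uses that the positive entries of $p_t^*-p_{t-1}^*$ sum to $\frac12\|p_t^*-p_{t-1}^*\|_1$. As $l_t^\top(p_t-p_t^*)=g_t-x_t^\top p_t^*$, combining this with \eqref{eq:normalizer} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
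\begin{proof}
Since $p_1=u$ and $l_1$ is non-constant, both schedules have $\tau_t>0$ for $t\geq2$. In every round, $\delta_t\leq g_t\leq\min\{\sqrt{q_t},E_t\}$.

(i) For $t\geq2$, the inequalities $\log s\leq s-1$ and $e^{-s}\leq1-s+s^2/2$ for $s\geq0$ give
\begin{equation*}
\delta_t\leq g_t-(1-\alpha_t)\left(g_t-\frac{q_t}{2\tau_t}\right)\leq\alpha_tg_t+\frac{q_t}{2\tau_t}.
\end{equation*}
Let $r=\sqrt{Q_{t-1}}$ and $\Delta_t=\sqrt{Q_t}-r$, so that $q_t=2r\Delta_t+\Delta_t^2$. If $2r\leq a_t^2\Delta_t$, which includes $t=1$, then
\begin{equation*}
\delta_t\leq\sqrt{q_t}\leq\sqrt{a_t^2+1}\,\Delta_t\leq(a_t+1/a_t)\Delta_t.
\end{equation*}
Otherwise,
\begin{equation*}
\frac{q_t}{2\tau_t}=a_t\Delta_t\left(1+\frac{\Delta_t}{2r}\right)\leq(a_t+1/a_t)\Delta_t.
\end{equation*}
In both cases, $\delta_t\leq\alpha_t\sqrt{q_t}+(a_t+1/a_t)\Delta_t$.

As $a_t$ is non-decreasing, $(\tau_{t+1}-\tau_t)_+\leq\Delta_t/a_t$. Also $\tau_t\Lambda_t\leq\sqrt{Q_T}\,\Lambda_t/a_t$ for $t\leq T$. Substitute these bounds into Lemma \ref{lem:param}. The claim follows from $\sum_t\Delta_t=\sqrt{Q_T}$ and $\sum_t\alpha_t\sqrt{q_t}\leq(\sum_t\alpha_t^2)^{1/2}\sqrt{Q_T}$.

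(ii) Now let $\Delta_t=\sqrt{V_t}-\sqrt{V_{t-1}}$. If $E_t>2E_{t-1}$, which includes $t=1$, then $\delta_t\leq E_t\leq2(E_t-E_{t-1})$.

Otherwise, $g_t\leq E_t\leq2E_{t-1}\leq\tau_t$. We use $e^s-1\leq2s$ on $[0,1]$, and Bernstein's bound
\begin{equation*}
e^s\leq1+s+\frac{s^2}{2(1-b/3)}\qquad\text{for }s\leq b,\quad0\leq b<3.
\end{equation*}
Under $p_t$, the variable $\mu_t-l_{t,m}$ has mean zero and is at most $g_t$. Taking $b=g_t/\tau_t$ gives
\begin{equation*}
\delta_t=\tau_t\log\left(\alpha_te^{g_t/\tau_t}+(1-\alpha_t)\Ep{e^{(\mu_t-l_{t,m})/\tau_t}}{p_t}\right)\leq2\alpha_tg_t+\frac{v_t}{2(\tau_t-g_t/3)}.
\end{equation*}
Since $\sqrt{v_t}\leq E_t$ and $a_t\geq1$,
\begin{equation*}
\tau_t-\frac{g_t}{3}\geq\frac{\sqrt{V_{t-1}}}{a_t}+\frac23E_t\geq\frac{2\sqrt{V_{t-1}}+\sqrt{v_t}}{2a_t}\geq\frac{\sqrt{V_{t-1}}+\sqrt{V_t}}{2a_t}.
\end{equation*}
Thus, in every round $t\leq T$,
\begin{equation*}
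\delta_t\leq a_t\Delta_t+2\alpha_tE_T+2(E_t-E_{t-1}).
\end{equation*}
Finally, $(\tau_{t+1}-\tau_t)_+\leq\Delta_t/a_t+2(E_t-E_{t-1})$ and $\tau_t\Lambda_t\leq\sqrt{V_T}\,\Lambda_t/a_t+2E_T\Lambda_T$. Substituting into Lemma \ref{lem:param} and summing proves the claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor:tuned}}
\begin{proof}
The sequence \eqref{eq:alpha} is decreasing and lies in $(0,1)$. Moreover,
\begin{equation}\label{eq:summable}
\sum_{t\geq1}\alpha_t^{1/\gamma}\leq\int_0^\infty\frac{dt}{(1+t/P)(1+\log(1+t/P))^2}=P.
\end{equation}
Let $L=1+\log M$. The sequence $a_t$ is increasing and at least $\sqrt L$. Therefore both $a_t+L/a_t$ and $P\Lambda_t/a_t=a_t-L/a_t$ increase with $t$, and $A_T(P)=2a_T$. Theorem \ref{thm:upper} now gives both bounds. The last claim follows from
\begin{equation*}
a_T^2=1+(1+P)\log M+\gamma P\log(1+T/P)+2\gamma P\log\left(1+\log(1+T/P)\right).\qedhere
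\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The lower bounds are Corollary \ref{cor:known} with $\beta=0$. For the upper bounds, use Corollary \ref{cor:tuned} and $P=o(K_\gamma)$. The bound for $Q$ has no additive term. For $V$ and losses in $[0,1]$, we have $E_T\leq1$, so the additive term is at most $(2+o(1))K_1$.
\end{proof}

\section{Proofs of Section \ref{sec:universal}}

\subsection{Proof of Theorem \ref{thm:frontier}}
\begin{proof}
(i) Apply Theorem \ref{thm:lower} with
\begin{equation*}
N=\lceil\bar P\rceil,\qquad\eta=\frac{\xi}{D},\qquad\epsilon=\xi T^{\gamma-1},\qquad n=\left\lfloor\frac{\xi^3T^\gamma}{CD^2N\log(MT)}\right\rfloor.
\end{equation*}
Then $T^{\gamma-\nu-o(1)}\leq n\leq T$, condition \eqref{eq:fit} holds, and $\eta\sqrt I\leq1$.

Write $L(P)=\log M+P\log(MT^{\gamma-\nu})$. For large $T$, we have $\lambda-2\xi\geq(1-\xi)\log(MT^{\gamma-\nu})$. With $B=(1+P)D$, it follows that
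\begin{equation*}
K'=\lambda_0-2\xi+P(\lambda-2\xi)\geq(1-\xi)L(P)-\log C-1
\end{equation*}
for all $P\geq0$.

Let $a_0$ be the number supplied by Theorem \ref{thm:lower}, and set $a=a_0+1$. Then $a\geq a_0+\eta\sqrt I$ and $a_0^2\geq a^2-2a$. By \eqref{eq:master},
\begin{equation*}
Aa\geq(1-3\xi)\left(a^2-2a+(1-\xi)L(P)-\log C-1\right).
\end{equation*}
Dividing by $a\geq1$ gives the claim with $C'=3+\log C$. For $M=2$, the term $P(\lambda-2\xi)$ becomes $(P/2)(\lambda-4\xi)$, and the same argument applies with $L(P/2)$.

(ii) Use Theorem \ref{thm:upper} with $a_t=a$, and with the sequence \eqref{eq:alpha} for $P=1$. Then $\sum_t\alpha_t^{1/\gamma}\leq1$ by \eqref{eq:summable}, and $\Lambda_T=(1+o(1))\log(MT^\gamma)$. For every $P\geq0$,
\begin{equation*}
A_T(P)=a+\frac{1+\log M+P\Lambda_T}{a}\leq(1+o(1))F_0(a,P)+1.
\end{equation*}
For $Q$, the coefficient is larger by at most $1$, and $B=0$. For $V$, the additive term is at most $2(2+\log M+P\Lambda_T)$.
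\end{proof}

\subsection{Proof of Corollary \ref{cor:price}}
\begin{proof}
(i) Apply Theorem \ref{thm:frontier}(i) with $\xi=1/10$. At $P=0$, it gives $a=O(A_0)$. For $P\geq1$, we have $F_\nu(a,P/2)=\Omega(\sqrt{\log T})$ for every $a$, so the constant $C'$ is negligible. The coefficient at $P$ is therefore $\Omega(P\log T/a)=\Omega(P\log T/A_0)$. For the last claim, take $A_0=T^{o(1)}$ and $P=T^\nu$.

(ii) By Theorem \ref{thm:main}, $A_S^*=(2+o(1))\sqrt{\gamma P\log T}$ uniformly over $P\in[1,\bar P]$. With $a=s\sqrt{\gamma\log T}$, it follows that
\begin{equation*}
\frac{F_0(a,P)}{A_S^*}=\frac{1+o(1)}{2}\left(\frac{s}{\sqrt P}+\frac{\sqrt P}{s}\right)
\end{equation*}
uniformly in $s>0$ and $P$. The maximum of the bracket over $P\in[1,\bar P]$ is smallest at $s=\bar P^{1/4}$, where it equals $\bar P^{1/4}+\bar P^{-1/4}$. Apply both parts of Theorem \ref{thm:frontier} with $\nu=0$ and arbitrarily small $\xi$. Their additive constants are negligible, since $A_S^*\to\infty$.
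\end{proof}

\end{document}
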